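\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\newfloat{algorithm}{t}{lop}
\floatname{algorithm}{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cone}{\mathcal{S}_+}
\newcommand{\diam}{\mathsf{b}}

\title{The Price of Structured Preconditioning\\ in Exp-Concave Online Optimization}
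\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the logarithmic regret of the Online Newton Step
survives when its preconditioner is required to be structured. On exp-concave
losses over the $d$-dimensional ball, the best possible rule for choosing
diagonal preconditioners has regret of order $\min\{\sqrt T,(d^2T)^{1/3}\}$,
up to a factor $\log^{1/3}d$. We obtain the corresponding rate for
block-diagonal matrices and prove a general gap: a convex cone of
preconditioners either reproduces every full-matrix method exactly, or forces
regret $\Omega(T^{1/3})$. A cone with only $3d-3$ parameters is of the first
kind. If the preconditioner is selected by a potential, as in the AdaReg
framework, the price is higher. Every convex cone other than the full one then
forces regret $\Omega(\sqrt T)$, even with time-varying potentials. All of the
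lower bounds hold for online least squares.
\end{abstract}

\section{Introduction}

Online Convex Optimization \citep{zinkevich} is a game of $T$ rounds over a
convex set $\cX\subseteq\reals^d$. In round $t$ the learner commits to
$x_t\in\cX$, and an adversary answers with a convex loss $f_t$. The learner is
judged by its regret,
\[
\sum_{t=1}^T f_t(x_t)-\min_{x\in\cX}\sum_{t=1}^T f_t(x)~.
\]
Adaptive gradient methods play this game by multiplying the gradient
$g_t=\nabla f_t(x_t)$ by a positive definite matrix $H_t$, which may depend on
$g_t$ itself, and projecting in the matching norm:
\begin{equation}\label{eq:update}
x_{t+1}=\Pi_\cX^{H_t^*}(x_t-H_tg_t)
=\argmin_{x\in\cX}\big\{g_t\cdot x+\tfrac12\norm{x-x_t}_{H_t^*}^2\big\}~.
\end{equation}
The AdaReg framework of \citet{adareg} obtains $H_t$ by minimizing
$\sum_{s\le t}\norm{g_s}_H^2+\Phi(H)$ over a set $\cH$ of admissible matrices.
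One potential $\Phi$ gives AdaGrad \citep{adagrad}. Another gives the Online
Newton Step (ONS) of \citet{ons}, whose regret on exp-concave losses is
$O(d\log T)$.

The two potentials react differently when $\cH$ is restricted. The diagonal
and scalar forms of AdaGrad still handle all convex losses. For the diagonal
and scalar forms of ONS, \citet{adareg} change the assumption, to
coordinate-wise exp-concavity and to strong convexity respectively. They close
by proposing richer matrix structures and time-varying potentials. This leaves
open whether the change of assumption can be avoided: could a better potential,
a better structure, or a better rule altogether retain a fast rate on
\emph{all} exp-concave losses?

In this paper we answer this question in two parts. First we allow an arbitrary
rule for choosing $H_t\in\cH$. For block-diagonal matrices with $B\ge2$ equal
blocks, and $\beta$-exp-concave losses on the unit ball, the minimax regret is
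\begin{equation}\label{eq:rate}
\min\big\{\sqrt T,\ (BdT/\beta)^{1/3}\big\}
\end{equation}
up to a factor $O(\log^{1/3}B)$. Diagonal preconditioning ($B=d$) can thus beat
$\sqrt T$, but it cannot beat $T^{1/3}$, and it gains only a constant factor
over gradient descent until $T$ is roughly $d^4$. The exponent $1/3$ is also
the edge of a gap, since no convex cone of preconditioners has a rate strictly
between $\log T$ and $T^{1/3}$. The side on which a cone falls has little to do
with its size. Forcing a single off-diagonal entry to vanish costs $T^{1/3}$,
whereas sums of a diagonal and a Hankel matrix cost nothing.

Second, we show that potentials cannot realize any of these fast rates. If
$\cH$ satisfies even one nontrivial homogeneous linear constraint, AdaReg
suffers regret $\Omega(\sqrt T)$ for every sequence of potentials. In fixed
dimension $d\ge4$ the picture is as follows.
\begin{center}
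\begin{tabular}{lcc}
\hline
Structure & Best potentials & Best rule\\
\hline
Full & $O(\log T)$ & $O(\log T)$\\
Diagonal plus Hankel & $\Theta(\sqrt T)$ & $O(\log T)$\\
Diagonal, block-diagonal, banded & $\Theta(\sqrt T)$ & $\Theta(T^{1/3})$\\
Kronecker product (on a box) & $\Theta(\sqrt T)$ & $\Theta(T^{1/3})$\\
Scalar, one-sided Kronecker & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
\hline
\end{tabular}
\end{center}

Earlier work on cheaper forms of ONS has mostly sought upper bounds. It
includes diagonal methods for strongly convex losses \citep{mukkamala},
sketched methods whose regret depends on the spectral tail of the gradients
\citep{luo}, and banded methods \citep{sonew}. \citet{xie} analyze AdaReg with
the AdaGrad potential over matrix algebras. Separations between classes of
preconditioners are known for general convex losses \citep{streeter,levy},
where they concern the dependence on the dimension. We know of no previous
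lower bound on exp-concave losses that covers arbitrary data-dependent diagonal
preconditioners.

The closest result is due to \citet{simchowitz}, who found the rate $T^{1/3}$
for exp-concave learning when the learner is \emph{charged for its movement}.
Our game has no such charge. The main point of our analysis is that a
structural constraint on $H_t$ creates one, because the learner cannot move in
a direction of low curvature without exposing itself to losses in other
directions. To make this charge as large as $\sqrt d$ per unit of distance, in
nearly $d$ directions at once, we build the losses from the circuit of the fast
Walsh--Hadamard transform.

\paragraph{Notation.}
Throughout, $d\ge2$ and $\cone$ is the set of $d\times d$ positive definite
matrices. A cone is a nonempty set closed under positive scaling. We write
$A\bullet A'=\trace(A\tr A')$, $\norm{x}_H^2=x\tr Hx$ and
$\norm{x}_{H^*}^2=x\tr H^{-1}x$. The projections onto $\cX$ in these two norms
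are $\Pi_\cX^H$ and $\Pi_\cX^{H^*}$. Unadorned norms, distances and projections
are Euclidean. We let $(p)_+=\max\{p,0\}$ and $\sign(0)=1$.

The domain $\cX$ is compact and convex, contains the unit ball, and has
diameter $\diam$. We fix $0<\beta\le1/(4\diam)$. A loss $f$ is
\emph{admissible} if $\norm{\nabla f}\le1$ on $\cX$ and $f$ is
$\beta$-exp-concave in the sense of \citet{adareg}, that is,
\begin{equation}\label{eq:expcon}
f(x)-f(y)\le\nabla f(x)\cdot(x-y)-\tfrac\beta2\big(\nabla f(x)\cdot(x-y)\big)^2
\qquad\text{for all }x,y\in\cX~.
\end{equation}
An \emph{$\cH$-method} picks any $x_1\in\cX$ and follows \eqref{eq:update},
where $H_t\in\cH$ is an arbitrary function of $f_1,\dots,f_t$ and of the
problem parameters, including $T$. We denote by $R_T(\cH)$ the minimax regret
of $\cH$-methods on admissible losses. Thus
$R_T(\cone)=O((d/\beta)\log T)$ by ONS, and a fixed preconditioner gives
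$R_T(\cH)=O(\sqrt T)$ for every cone $\cH$. When a rate is written as a
function of $T$ alone, $\cX$, $\cH$ and $\beta$ are fixed and $T\to\infty$.

\section{A Unified Lower Bound}

In this section we describe a single adversary that gives all of our lower
bounds on $R_T(\cH)$. It uses the losses
\[
f^a(x)=\tfrac13\,\ell(a\cdot x)~,\qquad \ell(p)=p+\tfrac\beta2p^2~,\qquad\norm a\le2~,
\]
which are least-squares losses up to an additive constant. On $\cX$ we have
$\nabla f^a(x)=\theta a$ with $\theta=(1+\beta a\cdot x)/3\in[\frac16,\frac12]$.
The Hessian is $\frac\beta3aa\tr\succeq\beta\theta^2aa\tr$, so $f^a$ is
admissible. The adversary depends on $\cH$ only through the following object.

\begin{definition*}
A \emph{$(k,\sigma,\kappa)$-trap} for $\cH$ consists of vectors $u_j,w_j$ and
seminorms $V_j$, for $j=1,\dots,k$, with two properties. First,
$\norm{\sum_jy_ju_j}\le2\norm y$ for all $y\in\reals^k$. Second, for every $j$,
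$s\in\{\pm1\}$ and $x\in\reals^d$ there is a vector $a$ with $\norm a\le2$ such
that
\begin{enumerate}[nosep,label=(T\arabic*)]
\item $a\cdot u_j=s\sigma$, and $a\cdot u_i=0$ for $i\ne j$;
\item $a\cdot x\ge V_j(x)+s\sigma\,w_j\cdot x$;
\item $\kappa\,|w_j\cdot Ha|\le V_j(Ha)$ for all $H\in\cH$.
\end{enumerate}
\end{definition*}

Comparators will lie in the span of the $u_j$, where by (T1) the losses have
only a weak slope $\sigma$. The learner's position along $u_j$ is read off by
$w_j$. By (T2) the learner pays an extra $V_j(x)$ for playing $x$, and by (T3)
it cannot change its position without incurring this payment, at a rate
proportional to $\kappa$.

\begin{algorithm}[t]
\begin{center}\fbox{\begin{minipage}{0.9\textwidth}
{\bf Parameters:} a $(k,\sigma,\kappa)$-trap, radius $r$, speed $\nu$, phase length $n$\\
For phase $j=1,\dots,k$: set $z\gets0$, and repeat until $|z|=r$ or the phase has $n$ rounds:
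\begin{enumerate}[nosep,label=(\arabic*)]
\item Observe $x_t$
\item If $\norm{x_t}\ge1$ (\emph{outer round}): set $a_t=x_t/\norm{x_t}$
\item If $\norm{x_t}<1$ (\emph{inner round}): set $s_t=\sign(w_j\cdot x_t-z)$,
let $a_t$ be the vector that the trap provides for $(j,s_t,x_t)$, and set
$z\gets z-\nu s_t$
\item Reveal $f_t=f^{a_t}$
\end{enumerate}
In all remaining rounds, reveal $f_t=0$
\end{minipage}}\end{center}
\caption{The adversary associated with a trap.}\label{alg:adv}
\end{algorithm}

We now state the general lower bound.

\begin{theorem}\label{thm:trap}
Suppose that $\cH\subseteq\cone$ has a $(k,\sigma,\kappa)$-trap with
$0<\sigma\le\kappa\le1/\sigma$. Then
\[
R_T(\cH)\ge\frac{k\kappa}{96\,\beta\sigma}
\qquad\text{whenever}\qquad T\ge\frac{16k^2\kappa}{\beta^2\sigma^3}~.
\]
\end{theorem}

\noindent In particular, if $\sigma$ meets the condition on $T$ with equality,
then
\begin{equation}\label{eq:tuned}
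R_T(\cH)\ge\frac1{96}\Big(\frac{k\kappa^2T}{16\beta}\Big)^{1/3}~.
\end{equation}

The adversary is given in Algorithm~\ref{alg:adv}. It maintains a target $z$
that always moves away from the learner. This way of choosing signs is related
to the one-dimensional adversary of \citet{chen2020} for switching-constrained
learning. We set
\[
r=\frac1{4\sqrt k}~,\qquad \nu_0=\frac{\beta\sigma^2r^2}{\kappa}~,\qquad
\nu=\frac{r}{\lceil r/\nu_0\rceil}~,\qquad m=\Big\lceil\frac\kappa\sigma\Big\rceil~,
\]
and let $n$ be the largest multiple of $2m$ not exceeding $1/(2\beta\sigma\nu)$.
The hypotheses give $\nu_0\le r$ and $m\le2\kappa/\sigma$. Consequently,
\begin{equation}\label{eq:params}
\frac{\nu_0}2\le\nu\le\nu_0~,\qquad
\kappa\nu m\le2\beta\sigma\kappa r^2\le1~,\qquad
\frac1{4\beta\sigma\nu}\le n\le\frac1{2\beta\sigma\nu}~,
\end{equation}
where the lower bound on $n$ uses $4\beta\sigma\nu m\le\kappa\nu m\le1$. All
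phases fit in the horizon, since
$kn\le k/(\beta\sigma\nu_0)=16k^2\kappa/(\beta^2\sigma^3)$.

Let $z^\star_j$ be the value of $z$ at the end of phase $j$. As $r/\nu$ is an
integer, $|z_j^\star|\le r$. The comparator $x^\star=\sum_jz_j^\star u_j$
therefore has norm at most $1/2$. For an inner round $t$ of phase $j$, let $z_t$
be the value of $z$ when the round starts, and define the \emph{lag} and the
\emph{charge}
\[
\xi_t=w_j\cdot x_t-z_t~,\qquad c_t=V_j(x_t)+\sigma|\xi_t|~.
\]
For an outer round let $c_t=1/4$. The proof rests on two lemmas. The first
bounds the regret in terms of the charges.

\begin{lemma}\label{lem:phase}
Summing over the rounds of phase $j$,
\[
3\sum_t\big(f_t(x_t)-f_t(x^\star)\big)\ge\sum_tc_t+\frac{\sigma(z_j^\star)^2}{4\nu}~.
\]
\end{lemma}

\begin{proof}
In an outer round, $\ell(a_t\cdot x_t)\ge1$ and $\ell(a_t\cdot x^\star)\le3/4$.
In an inner round, (T1) gives $a_t\cdot x^\star=s_t\sigma z_j^\star$. Together
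with $\ell(p)\ge p$ and (T2), this yields
\[
\ell(a_t\cdot x_t)-\ell(a_t\cdot x^\star)\ge
c_t+\sigma s_t(z_t-z_j^\star)-\tfrac\beta2\sigma^2(z_j^\star)^2~.
\]
We have
$2\nu s_t(z_t-z_j^\star)\ge(z_t-z_j^\star)^2-(z_t-\nu s_t-z_j^\star)^2$, and
the right-hand side telescopes to $(z_j^\star)^2$ over the inner rounds. The
middle terms thus sum to at least $\sigma(z_j^\star)^2/(2\nu)$. By the upper
bound on $n$, the last terms subtract at most $\sigma(z_j^\star)^2/(4\nu)$.
\end{proof}

The second lemma says that the learner pays either for following the target or
for falling behind it.

\begin{lemma}\label{lem:window}
The charges of any $2m$ consecutive rounds of one phase sum to at least
$\kappa\nu m/4$.
\end{lemma}

\begin{proof}
If one of the rounds is outer, use $\kappa\nu m\le1$. Otherwise number the
rounds $1,\dots,2m$. For $t<2m$ the point $x_{t+1}$ is interior to $\cX$, so
the projection is inactive and $x_{t+1}-x_t$ is a multiple of $H_ta_t$. By (T3)
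and the triangle inequality,
\[
|\xi_{t+1}|=\big|\xi_t+\nu s_t+w_j\cdot(x_{t+1}-x_t)\big|
\ge|\xi_t|+\nu-\frac{V_j(x_t)+V_j(x_{t+1})}{\kappa}~.
\]
Let $S=\sum_{t=1}^{2m}V_j(x_t)$. If $S\ge\kappa\nu m/4$ we are done. If not,
then $|\xi_t|\ge m\nu-2S/\kappa\ge m\nu/2$ for every $t>m$. These $m$ rounds
are charged at least $\sigma m^2\nu/2\ge\kappa\nu m/2$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
If phase $j$ ends with $|z_j^\star|=r$, the bound of Lemma~\ref{lem:phase} is
at least $\sigma r^2/(4\nu_0)=\kappa/(4\beta\sigma)$. Otherwise the phase has
$n$ rounds, and by Lemma~\ref{lem:window} and \eqref{eq:params} the bound is at
least
\[
\frac n{2m}\cdot\frac{\kappa\nu m}4\ge\frac{\kappa}{32\beta\sigma}~.
\]
Sum over the $k$ phases and divide by $3$.
\end{proof}

\subsection{A matching upper bound}

A trap shows that movement is expensive for an $\cH$-method. For upper bounds
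we need the converse, namely that the method can follow a given sequence at a
cost proportional to the length of that sequence. We say that $\cH$
\emph{tracks in the norm $\rho$} if for all $x,z\in\cX$, $\norm g\le1$ and
$\delta>0$ there is $H\in\cH$ for which $x'=\Pi_\cX^{H^*}(x-Hg)$ satisfies
\begin{equation}\label{eq:track}
\big(g\cdot(x-z)\big)_+\le\rho(x-z)-\rho(x'-z)+\delta~.
\end{equation}
If $\cH$ is a cone, only the case $g\cdot(x-z)>0$ needs checking, since
otherwise a small enough $H$ will do.

\begin{theorem}\label{thm:track}
If $\cH$ tracks in a norm $\rho\le\lambda\norm\cdot$, where $\lambda\ge1$, then
$R_T(\cH)\le7(\lambda^2\diam^2dT/\beta)^{1/3}$.
\end{theorem}

The sequence to be followed comes from a heavily regularized version of the
LightONS algorithm of \citet{lightons}. We prove the form that we need in
Appendix~\ref{app}.

\begin{lemma}\label{lem:slow}
Let $\alpha=\beta/2$, $\epsilon>0$ and $P=\alpha^{-1}\sqrt{dT/\epsilon}$. Given
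$z_1\in\cX$ and vectors $\norm{g_t}\le1$, one can compute $z_t\in\cX$ from
$g_1,\dots,g_{t-1}$ so that, for every $x^\star\in\cX$ and with
$q_t=g_t\cdot(z_t-x^\star)$,
\[
\sum_{t=1}^T\big(q_t-\tfrac\alpha2q_t^2\big)\le\tfrac12\alpha\epsilon\diam^2+\tfrac12P
\qquad\text{and}\qquad\sum_{t=1}^T\norm{z_{t+1}-z_t}\le2P~.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Apply Lemma~\ref{lem:slow} with $z_1=x_1$ and $g_t=\nabla f_t(x_t)$, and choose
$H_t$ by applying \eqref{eq:track} to $(x_t,z_t,g_t)$. Let
$p_t=g_t\cdot(x_t-z_t)$. Summing \eqref{eq:track} and using the triangle
inequality,
\[
\sum_t(p_t)_+\le\sum_t\rho(z_{t+1}-z_t)+T\delta\le2\lambda P+T\delta~.
\]
Since $(p+q)^2\ge q^2/2-p^2$ and $\alpha|p_t|\le1$, inequality
\eqref{eq:expcon} gives
\[
f_t(x_t)-f_t(x^\star)\le p_t+q_t-\alpha(p_t+q_t)^2\le2(p_t)_++q_t-\tfrac\alpha2q_t^2~.
\]
The regret is thus at most
$\frac92\lambda P+\frac12\alpha\epsilon\diam^2+2T\delta$. Choose $\epsilon$ so
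that $\lambda P=\alpha\epsilon\diam^2$. The common value is
$(2\lambda^2\diam^2dT/\beta)^{1/3}$. As $5\cdot2^{1/3}<7$, the claim follows
for small $\delta$.
\end{proof}

\section{Butterfly Circuits $\Rightarrow$ The Diagonal Rate}

We now derive \eqref{eq:rate} from the two general bounds. Let $\cH_B$ be the
set of block-diagonal matrices in $\cone$ with $B$ blocks of size $d/B$, so
that $\cH_d$ is the diagonal cone.

\begin{theorem}\label{thm:diag}
Let $\cX$ be the unit ball, let $B\ge2$ divide $d$, and let $T\ge2^{18}$. Then
\[
2^{-12}\min\Big\{\sqrt T,\Big(\frac{BdT}{\beta\log_2B}\Big)^{1/3}\Big\}
\le R_T(\cH_B)\le
12\min\Big\{\sqrt T,\Big(\frac{BdT}{\beta}\Big)^{1/3}\Big\}~.
\]
\end{theorem}

\subsection{Block-diagonal tracking}

On a box, a diagonal method can track $z$ by correcting exactly those
coordinates in which $x-z$ and $g$ have the same sign. The cautious optimizers
of \citet{cautious} use a similar mask. On a general domain such a correction
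may be infeasible, and the next lemma takes care of the projection. We write
$x_{(i)}$ for the $i$'th block of $x$.

\begin{lemma}\label{lem:block}
For every $\cX$ and every partition of the coordinates into blocks, the
block-diagonal matrices in $\cone$ track in the norm
$\rho(x)=\sum_i\norm{x_{(i)}}$.
\end{lemma}

\begin{proof}
Let $S_i$ be the segment between $x_{(i)}$ and $z_{(i)}$. For $\mu>0$ define
\[
\psi_i(y)=\mu\dist(y,S_i)^2+\mu^{-1}\norm{y-x_{(i)}}^2~,\qquad
x'=\argmin_{y\in\cX}\Big\{g\cdot y+\sum_i\psi_i(y_{(i)})\Big\}~.
\]
We first check that $x'$ is a legal update. Each $\psi_i$ is differentiable,
strictly convex and minimized at $x_{(i)}$. Put $v=x'_{(i)}-x_{(i)}$ and
$\zeta=\nabla\psi_i(x'_{(i)})$. If $v\ne0$ then $\zeta\cdot v>0$, so
\[
Q_i=\frac{\zeta\zeta\tr}{\zeta\cdot v}+I-\frac{vv\tr}{\norm v^2}
\]
is positive definite and satisfies $Q_iv=\zeta$. If $v=0$ then $\zeta=0$, and
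we take $Q_i=I$. Let $H$ have the blocks $Q_i^{-1}$. The convex function
$g\cdot y+\frac12\norm{y-x}_{H^*}^2$ has the same gradient at $x'$ as the
objective that defines $x'$. By first-order optimality,
$x'=\Pi_\cX^{H^*}(x-Hg)$.

Next, let $\delta_i=\dist(x'_{(i)},S_i)$. Comparing $x'$ with the feasible
point $z$ gives
\[
g\cdot x'+\mu\sum_i\delta_i^2\le g\cdot z+\diam^2/\mu~.
\]
Hence $\delta_i\to0$ as $\mu\to\infty$, and
$g\cdot(x-z)\le\rho(x-x')+\diam^2/\mu$. Lengths are additive along each segment
$S_i$, so $\rho(x-x')+\rho(x'-z)\le\rho(x-z)+2\sum_i\delta_i$. For large $\mu$
this proves \eqref{eq:track} in the case $g\cdot(x-z)>0$.
\end{proof}

With $B$ blocks we have $\rho\le\sqrt B\norm\cdot$. Theorem~\ref{thm:track}
with $\diam=2$ gives $R_T(\cH_B)\le12(BdT/\beta)^{1/3}$, and gradient descent
with step-size $2/\sqrt T$ gives $R_T(\cH_B)\le2\sqrt T$. This is the upper
bound in Theorem~\ref{thm:diag}.

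\subsection{A trap for diagonal matrices}

A diagonal method can only change the coordinates on which the gradient is
nonzero. We therefore want sparse gradients, together with many directions of
low curvature in which every move involves most of the coordinates. The gates
of a fast transform supply both.

\begin{lemma}\label{lem:butterfly}
Let $L\ge0$ be an integer, $N=2^L$, $K=L+1$ and $M=KN$. For every
$0<\sigma\le1/(8\sqrt M)$, the positive definite diagonal matrices on
$\reals^{2M}$ have an $(N,\sigma,\sqrt M/3)$-trap.
\end{lemma}

\begin{proof}
For $l=1,\dots,L$ let
\[
F_l=I_{2^{l-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{L-l}}~.
\]
These matrices are orthogonal. All entries of $F=F_L\cdots F_1$ equal
$\pm N^{-1/2}$, and the rows of $F_L\cdots F_{l+1}$ have $\ell_1$-norm
$2^{(L-l)/2}$. Split $x\in\reals^{2M}$ into $2K$ vectors in $\reals^N$: the
\emph{layers} $x^0,\dots,x^L$ and the \emph{copies} $\bar x^1,\dots,\bar x^K$.
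A \emph{check} is a vector $c$ such that $c\cdot x$ is, up to sign, a
coordinate of
\[
x^l-F_lx^{l-1}\quad(1\le l\le L)\qquad\text{or of}\qquad\bar x^i-x^0\quad(1\le i\le K)~.
\]
Every check has norm $\sqrt2$, and its nonzero entries have magnitude at least
$1/\sqrt2$. For all $j$ we use the seminorm $V(x)=\frac12\max_c c\cdot x$.

Let $u_j$ be the unique vector that is orthogonal to all checks and has last
layer $e_j/\sqrt K$. Each of the $2K$ parts of $\sum_jy_ju_j$ has norm
$\norm y/\sqrt K$, so the whole vector has norm $\sqrt2\norm y$. Define $p_j$
and $w_j$ by
\[
p_j\cdot x=\sqrt K\,x^L_j~,\qquad w_j\cdot x=\frac1{\sqrt K}\sum_{i=1}^K(F\bar x^i)_j~.
\]
The vector $p_j$ has a single nonzero entry. The vector $w_j$ vanishes on the
layers and has entries $\pm M^{-1/2}$ on the copies. Nevertheless the two
functionals are close whenever $V$ is small. Indeed,
\[
x^L-F\bar x^i=\sum_{l=1}^LF_L\cdots F_{l+1}\,(x^l-F_lx^{l-1})-F(\bar x^i-x^0)~,
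\]
and therefore
\begin{equation}\label{eq:readout}
|(p_j-w_j)\cdot x|\le\sqrt K\cdot2V(x)\sum_{l=0}^L2^{(L-l)/2}\le8\sqrt M\,V(x)~.
\end{equation}

Given $(j,s,x)$, pick a check $c$ with $c\cdot x=2V(x)$ and set
$a=c+s\sigma p_j$. As $\sigma\sqrt K\le1/8$, we have $\norm a\le2$. Property
(T1) holds by the definition of the $u_i$, and (T2) follows from
\eqref{eq:readout}.

For (T3), let $H$ be diagonal and put $v=Ha$. On the support $E$ of $c$, the
vectors $c$, $a$ and $v$ have the same signs, because
$\sigma\sqrt K<1/\sqrt2$. Outside $E$, the vector $v$ can be nonzero only on
the support of $p_j$, where $w_j$ vanishes. Hence
\[
\sqrt M\,|w_j\cdot v|\le\sum_{i\in E}|v_i|\le\sqrt2\,c\cdot v\le2\sqrt2\,V(v)\le3V(v)~.\qedhere
\]
\end{proof}

\subsection{From diagonal to block-diagonal}

We complete the proof of Theorem~\ref{thm:diag}. Take $L$ with $2M\le B$ and an
integer $1\le h\le d/B$. Place $h$ instances of the trap above on disjoint sets
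of coordinates, where instance $i$ uses the $i$'th coordinate of each of the
first $2M$ blocks. The principal submatrix of any $H\in\cH_B$ on one instance
is diagonal, and (T3) involves only this submatrix. We obtain a
$(k,\sigma,\sqrt M/3)$-trap for $\cH_B$ with $k=hN$.

Suppose that $kM\le\beta\sqrt T/64$. With $\kappa=\sqrt M/3$, the choice
$\sigma=(16k^2\kappa/(\beta^2T))^{1/3}$ satisfies $\sigma\le1/(8\sqrt M)$, and
hence also $\sigma\le\kappa\le1/\sigma$. By \eqref{eq:tuned},
\begin{equation}\label{eq:kM}
R_T(\cH_B)\ge2^{-9}(kMT/\beta)^{1/3}~.
\end{equation}
It remains to choose $h$ and $L$. The product $kM=h(L+1)4^L$ equals $1$ at
$(h,L)=(1,0)$, and it grows by a factor of at most $8$ when either parameter is
incremented. At the largest allowed values we have $h=d/B$, $M\ge B/8$ and
$K\le\log_2B$, so $kM=hM^2/K\ge Bd/(64\log_2B)$. Thus, if $\beta\sqrt T\ge64$,
there is a choice with
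\[
\min\Big\{\frac{\beta\sqrt T}{512},\ \frac{Bd}{64\log_2B}\Big\}\le kM\le\frac{\beta\sqrt T}{64}~,
\]
and \eqref{eq:kM} gives the theorem. If $\beta\sqrt T<64$, replace $\beta$ by
the larger value $64/\sqrt T\le1/8$. This only shrinks the set of admissible
losses, and \eqref{eq:kM} with $kM=1$ gives $R_T(\cH_B)\ge2^{-11}\sqrt T$.
\qed

\section{Dominated Pairs $\Rightarrow$ A Gap Theorem}

We turn to general structures in fixed dimension. Call $(p,q)$ a
\emph{dominated pair} for $\cH$ if $p$ and $q$ are linearly independent and
\[
\norm q_H\le\norm p_H\qquad\text{for all }H\in\cH~.
\]
The pair is \emph{conjugate} if, in addition, $p\tr Hq=0$ for all $H\in\cH$.
For convex cones, dominated pairs are the only obstruction to logarithmic
regret.

\begin{theorem}\label{thm:gap}
Let $\cH\subseteq\cone$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $\cH$ has a dominated pair, then $R_T(\cH)=\Omega(T^{1/3})$.
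\item If $\cH$ has a conjugate dominated pair, then $R_T(\cH)=\Omega(\sqrt T)$.
\item If $\cH$ is a convex cone without a dominated pair, then the iterates of
every $\cone$-method are also those of some $\cH$-method. In particular,
$R_T(\cH)=R_T(\cone)=O((d/\beta)\log T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale the pair so that $\norm p,\norm q\le1$. Let $u$ be the unit vector in its
span with $u\cdot p=0$ and $u\cdot q>0$. Put $\Lambda=1/(u\cdot q)\ge1$,
$w=\Lambda q$ and $V(x)=|p\cdot x|$. For $\sigma\le1/(4\Lambda)$ take
$a=\sign(p\cdot x)\,p+s\sigma w$. Then $\norm a\le2$, and (T1) and (T2) hold
with $k=1$. Since $\norm w_H\le\Lambda\norm p_H$, the Cauchy--Schwarz
inequality gives
\[
V(Ha)\ge(1-\sigma\Lambda)\norm p_H^2\ge\tfrac12\norm p_H^2~,\qquad
|w\cdot Ha|\le(\Lambda+\sigma\Lambda^2)\norm p_H^2\le2\Lambda\norm p_H^2~.
\]
So (T3) holds with $\kappa=1/(4\Lambda)$, and \eqref{eq:tuned} proves (a).

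For a conjugate pair, $V(Ha)=\norm p_H^2$ and
$|w\cdot Ha|\le\sigma\Lambda^2\norm p_H^2$. We may then take
$\kappa=1/(\sigma\Lambda^2)$. For large $T$, Theorem~\ref{thm:trap} with
$\sigma^2=4/(\beta\Lambda\sqrt T)$ gives $R_T(\cH)\ge\sqrt T/(384\Lambda)$.
This proves (b).

For (c), consider a step $x'=\Pi_\cX^{H^*}(x-Hg)$ with $H\in\cone$. If $x'=x$,
then $x$ minimizes $y\mapsto g\cdot y$ over $\cX$, and every preconditioner
produces the same step. Otherwise $v=x-x'$ satisfies $g\cdot v>0$ by
\eqref{eq:update}. It suffices to show that $v$ belongs to the convex cone
$\{H'g:H'\in\cH\}$. If it does not, separation gives $y\ne0$ with
\[
y\cdot v\le0\le y\tr H'g\qquad\text{for all }H'\in\cH~.
\]
The left inequality shows that $y$ is not a positive multiple of $g$, and the
right one that it is not a negative multiple. But then $(g+y,\,g-y)$ is a
dominated pair.
\end{proof}

\subsection{Sparse and well-structured matrices}

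If $H_{ij}=0$ for all $H\in\cH$, then $(e_i+e_j,\,e_i-e_j)$ is a dominated
pair. Together with Lemma~\ref{lem:block} and Theorem~\ref{thm:track}, this
settles every sparsity pattern.

\begin{corollary}\label{cor:sparse}
If $\cH$ contains the positive definite diagonal matrices and some entry
vanishes throughout $\cH$, then $R_T(\cH)=\Theta(T^{1/3})$.
\end{corollary}

\citet{xie} call $\cH$ \emph{well-structured} if it is the intersection of
$\cone$ with a matrix algebra containing $I$. The full, diagonal and isotropic
sets of \citet{adareg} are of this type, and they already exhibit all the rates
that can occur.

\begin{corollary}
Let $\cH\ne\cone$ be well-structured. If, in some orthonormal basis, $\cH$
consists of all positive definite matrices with a given block-diagonal pattern,
then $R_T(\cH)=\Theta(T^{1/3})$. In every other case,
$R_T(\cH)=\Theta(\sqrt T)$.
\end{corollary}

\begin{proof}
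The first case is Corollary~\ref{cor:sparse}. For the second, let $\cA$ be the
algebra generated by $\cH$, so that $\cH=\cA\cap\cone$. Both $\cA$ and its
commutant $\cA'$ are closed under transposition.

Suppose that every element of $\cA'$ is symmetric. Then products of its
elements are symmetric too, so $\cA'$ is commutative. By the double commutant
theorem, $\cA$ consists of all matrices that preserve the joint eigenspaces of
$\cA'$. These are orthogonal, which puts us in the first case.

Hence $\cA'$ contains an antisymmetric matrix $J$ of spectral norm $1$. For
$H\in\cH$, the matrix $HJ$ is antisymmetric and
$\norm{Jp}_H=\norm{JH^{1/2}p}\le\norm p_H$. Any $p$ with $Jp\ne0$ therefore
gives a conjugate dominated pair $(p,Jp)$.
\end{proof}

The second case includes scalar step-sizes, where the trap is a version of the
familiar zigzag example for gradient descent. It also includes the one-sided
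Kronecker matrices $A\otimes I_m$ with $m\ge2$.

\subsection{A small structure with logarithmic regret}

If $\cH$ spans a space of dimension less than $d$, then for any $g\ne0$ some
$y\ne0$ is orthogonal to all the vectors $Hg$, and $(g+y,\,g-y)$ is a dominated
pair. Regret $o(T^{1/3})$ thus requires at least $d$ parameters. We show that
$3d-3$ are enough for logarithmic regret. The argument is a real version of the
antidiagonal construction that \citet{chen2013} use to determine a pure quantum
state from few measurements.

\begin{corollary}
Let $\cL$ be the $(3d-3)$-dimensional space of sums of a diagonal matrix and a
Hankel matrix (one whose $(i,j)$ entry depends only on $i+j$). Then
$R_T(\cL\cap\cone)=R_T(\cone)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gap}(c) it suffices to exclude a dominated pair $(p,q)$.
For such a pair, $(pp\tr-qq\tr)\bullet H\ge0$ on $\cL\cap\cone$. Since
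$I\in\cL$, semidefinite duality gives $pp\tr-qq\tr=Y+S$ with $S\succeq0$ and a
symmetric $Y$ orthogonal to $\cL$. The left-hand side is indefinite, so
$Y\ne0$. Also $Y\preceq pp\tr$, so $Y$ has at most one positive eigenvalue.

The diagonal of $Y$ vanishes, and each of its antidiagonals sums to zero. The
nonzero antidiagonal with the least value of $i+j$ therefore has two nonzero
entries $Y_{ij}$ and $Y_{i'j'}$ with $i<i'<j'<j$. The principal submatrix on
these four indices has the form
\[
\begin{pmatrix}0&0&0&Y_{ij}\\0&0&Y_{i'j'}&*\\0&Y_{i'j'}&*&*\\Y_{ij}&*&*&*\end{pmatrix}.
\]
It is nonsingular and its quadratic form vanishes on a plane, so it has two
positive eigenvalues. By interlacing, $Y$ has at least two, a contradiction.
\end{proof}

\subsection{Kronecker products}

Traps also apply to non-convex structures, such as the one used by Shampoo
\citep{shampoo}. Identify $\reals^d$ with the $d_1\times d_2$ matrices, where
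$d_1,d_2\ge2$. Let $\cH_\otimes$ consist of the maps $X\mapsto A_1XA_2$ with
$A_1,A_2$ positive definite.

\begin{corollary}
We have $R_T(\cH_\otimes)=\Omega(T^{1/3})$. If $\cX$ is an axis-parallel box,
then $R_T(\cH_\otimes)=\Theta(T^{1/3})$.
\end{corollary}

\begin{proof}
We build a trap with $k=1$ in the top left $2\times2$ block. The three matrices
$e_1e_2\tr$, $e_2e_1\tr$ and $\frac12(e_1+e_2)(e_1-e_2)\tr$ span the traceless
$2\times2$ matrices, and each has the form $pq\tr$ with $p,q$ orthonormal. Let
$V(X)=\frac12\max|p\tr Xq|$, the maximum being over these three. Let $u=I_2$
and $w=\frac12I_2$, padded with zeros. Given $(s,X)$, take the maximizing pair
$(p,q)$ and set
\[
a=\sign(p\tr Xq)\,pq\tr+s\sigma\,pp\tr~.
\]
Property (T1) is immediate. As $pp\tr-w$ is traceless, $|(pp\tr-w)\bullet X|$
is at most a constant times $V(X)$, so (T2) holds for small $\sigma$. The
matrix $A_1aA_2$ has rank one, so its top left block has rank at most one.
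Among $2\times2$ matrices, $V$ vanishes only on multiples of $I_2$. It is
therefore bounded away from zero on the compact set of rank-one matrices of
unit norm. This gives (T3) with an absolute constant $\kappa$, and
\eqref{eq:tuned} applies.

On a box, $\cH_\otimes$ tracks in $d$ times the entrywise $\ell_1$-norm.
Indeed, if $g\cdot(x-z)>0$, pick an entry with
$g_{ij}(x-z)_{ij}\ge g\cdot(x-z)/d$. With diagonal $A_1,A_2$, the projection is
entrywise clipping, and the preconditioner can approximate any positive
multiple of the projector onto this entry. So $x'$ can be brought arbitrarily
close to the point obtained from $x$ by replacing $x_{ij}$ with $z_{ij}$. This
yields \eqref{eq:track}, and Theorem~\ref{thm:track} applies.
\end{proof}

\section{Potentials $\Rightarrow$ Square-Root Regret}

The rules behind our upper bounds may change $H_t$ abruptly from round to
round. We now show that no potential can take their place. Consider AdaReg with
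time-varying potentials,
\begin{equation}\label{eq:adareg}
H_t\in\argmin_{H\in\cH}\big\{G_t\bullet H+\Phi_t(H)\big\}~,\qquad
G_t=G_0+\sum_{s=1}^tg_sg_s\tr~.
\end{equation}
The functions $\Phi_t:\cH\to\reals$ and the matrix $G_0$ are fixed in advance.
They may depend on $T$, and the $\Phi_t$ need not be convex. We assume only
that the minima are attained and that ties are broken as a function of
$(t,G_t)$.

\begin{theorem}\label{thm:adareg}
Suppose that the closed convex cone generated by $\cH$ does not contain all
positive semidefinite matrices. Then there are $c,T_0>0$, depending only on
$\cH$, such that for $T\ge T_0$ every method of the form \eqref{eq:adareg} has
regret at least $c\sqrt T$ on some sequence of admissible losses.
\end{theorem}

The hypothesis holds for every convex cone other than $\cone$. It also holds
for every set contained in a proper subspace of the symmetric matrices, such as
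$\cH_\otimes$. For a cone the bound is tight, since a potential with a
sufficiently deep minimum at one matrix keeps the preconditioner fixed.

\begin{proof}
By separation, there is a symmetric $Y$ with a negative eigenvalue such that
$Y\bullet H\ge0$ on $\cH$. Let $u$ be a corresponding unit eigenvector and let
$Q=I-uu\tr$. Then $Y\preceq c_1Q-c_2uu\tr$ for some $c_1,c_2>0$, so there is
$\Lambda\ge1$ with
\begin{equation}\label{eq:dom}
\trace(H)\le\Lambda\,Q\bullet H\qquad\text{for all }H\in\cH~.
\end{equation}
Extend $u$ to an orthonormal basis $v_1,\dots,v_{d-1},v_d=u$. Put
$\mu=1/(4\sqrt\Lambda)$, $J=\lfloor T/(6d)\rfloor$ and $t_j=2dj$.

The adversary can prescribe any gradient $g_t$ of norm at most $1/2$ by playing
\[
f_t(x)=g_t\cdot(x-x_t)+\beta\big(g_t\cdot(x-x_t)\big)^2~.
\]
On $\cX$ this loss has gradient $\theta g_t$ with
$\theta\in[\frac34,\frac54]$ and Hessian $2\beta g_tg_t\tr$, so it is
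admissible. Its regret against $x^\star$ is at least
$\frac12g_t\cdot(x_t-x^\star)$ whenever this quantity is nonnegative.

Let $\bar H_j$ be the matrix that \eqref{eq:adareg} selects at time $t_j$ if
$G_{t_j}$ equals $\bar G_j=G_0+2j\mu^2I$. Call $j\in\{J+1,\dots,2J\}$
\emph{large} if $\trace(\bar H_j)\ge1/\sqrt T$, and \emph{small} otherwise.

\medskip\noindent\emph{Case 1: at least $J/2$ indices are large.}
Play $2J+1$ epochs of $2d$ rounds each, followed by zero losses. In each epoch
use each direction $v_i$ twice, with $g_t=\pm\mu v_i$ and the sign chosen so
that $g_t\cdot x_t\ge0$. Whatever the order, $G_{t_j}=\bar G_j$ and hence
$H_{t_j}=\bar H_j$. End epoch $j$ with a direction that satisfies
$v_i\tr\bar H_jv_i\ge\trace(\bar H_j)/d$, and begin each epoch with a direction
that maximizes $|v_i\cdot x_t|$.

Against $x^\star=0$, a round with direction $v_i$ contributes at least
$\frac\mu2|v_i\cdot x_t|$. Let $t=t_j$ for a large $j$, and let $v_i$ be the
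direction of round $t$. If the projection is active in this round, then
$\norm{x_{t+1}}\ge1$ and round $t+1$ contributes at least $\mu/(2\sqrt d)$.
Otherwise
\[
|v_i\cdot x_t|+|v_i\cdot x_{t+1}|\ge\mu\,v_i\tr\bar H_jv_i\ge\frac{\mu}{d\sqrt T}~.
\]
Either way, rounds $t$ and $t+1$ together contribute at least
$\mu^2/(2d\sqrt T)$. The regret is at least
$J\mu^2/(4d\sqrt T)=\Omega(\sqrt T)$.

\medskip\noindent\emph{Case 2: at least $J/2$ indices are small.}
First play $g_t=\pm\frac12v_i$, $2J$ times for each $i<d$, with signs such that
$g_t\cdot x_t\ge0$. These rounds end before time $t_J$ and add $\frac J2Q$ to
$G_0$. Let $x$ be the resulting iterate, $s=\sign(u\cdot x)$ and $x^\star=-su$.
The gradients so far are orthogonal to $x^\star$, so the regret so far is
nonnegative.

From now on play $g_t=0$, except at $n=\lfloor\sqrt T/(2\Lambda)\rfloor$ of the
times $t_j$ with $j$ small, where $g_t=su/2$. This is possible because
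$n\le J/2$ for large $T$. At such a time $t=t_j$, the matrix $D=G_t-\bar G_j$
satisfies
\[
\tfrac J2Q-4J\mu^2I\preceq D\preceq\tfrac J2I~.
\]
The matrices $H_t$ and $\bar H_j$ are minimizers for the same potential
$\Phi_t$. Adding their two optimality inequalities cancels $\Phi_t$ and leaves
$D\bullet H_t\le D\bullet\bar H_j$. With \eqref{eq:dom} and the value of $\mu$
we get
\[
\frac{J}{4\Lambda}\trace(H_t)\le D\bullet H_t\le D\bullet\bar H_j\le\frac{J}{2\sqrt T}~,
\]
that is, $\trace(H_t)\le2\Lambda/\sqrt T$. The projection is non-expansive in
$\norm\cdot_{H_t^*}$, so
\[
|u\cdot(x_{t+1}-x_t)|\le\norm u_{H_t}\norm{g_t}_{H_t}\le\Lambda/\sqrt T~.
\]
The iterate does not move in the other rounds, and so $s\,u\cdot x_t\ge-1/2$
throughout. Each of the $n$ rounds has $g_t\cdot(x_t-x^\star)\ge1/4$, and the
regret is at least $n/8=\Omega(\sqrt T)$.
\end{proof}

\section{Brief Discussion}

Some assumption beyond ordinary exp-concavity is necessary in the logarithmic
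bounds of \citet{adareg} for diagonal and isotropic ONS. Without one, neither
time-varying potentials nor any proper linear structure takes AdaReg below
$\sqrt T$, and no diagonal rule at all goes below $T^{1/3}$.

Our results concern the update \eqref{eq:update} and are not bounds on time or
memory. The methods behind the upper bounds maintain a full matrix in order to
choose $H_t$, and their role is to show that the lower bounds are tight. The
bounds obtained from traps also hold for randomized methods when the adversary
sees $x_t$, but we do not treat randomized methods against an oblivious
adversary. Two further questions remain open. One is whether the factor
$\log^{1/3}B$ in Theorem~\ref{thm:diag}, which comes from the depth of the
circuit, can be removed. The other is which exponents strictly between $1/3$
and $1/2$, if any, are attained by convex cones.

\appendix

\section{A slowly moving Newton step}\label{app}

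We prove Lemma~\ref{lem:slow}. The deferred projections, and the way they are
counted, follow \citet{lightons}. The modified gradient is due to
\citet{cutkosky}.

\paragraph{The sequence.}
Start from $y_1=z_1$ and $A_0=\epsilon I$. In round $t$ let
$z_t=\Pi_\cX(y_t)$, and let $n_t$ be the unit vector in the direction of
$y_t-z_t$, or zero if $y_t\in\cX$. Define
\[
\tilde g_t=g_t+(-g_t\cdot n_t)_+\,n_t~,\qquad
A_t=A_{t-1}+\tilde g_t\tilde g_t\tr~,\qquad
\hat y_{t+1}=y_t-\alpha^{-1}A_t^{-1}\tilde g_t~.
\]
If $\dist(\hat y_{t+1},\cX)\le\diam$, set $y_{t+1}=\hat y_{t+1}$. Otherwise
\emph{reset} to $y_{t+1}=\Pi_\cX^{A_t}(\hat y_{t+1})$. Note that
$\norm{\tilde g_t}\le1$ and $\norm{y_t-x^\star}\le2\diam$ in all rounds.

\paragraph{Movement.}
The Sherman--Morrison formula gives
$\norm{A_t^{-1}\tilde g_t}^2\le\trace(A_{t-1}^{-1})-\trace(A_t^{-1})$. Summing
and applying the Cauchy--Schwarz inequality,
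\begin{equation}\label{eq:path}
\sum_t\norm{\hat y_{t+1}-y_t}=\alpha^{-1}\sum_t\norm{A_t^{-1}\tilde g_t}
\le\alpha^{-1}\sqrt{dT/\epsilon}=P~.
\end{equation}
In a round without a reset, $\norm{z_{t+1}-z_t}\le\norm{\hat y_{t+1}-y_t}$. In
a round with a reset, $\norm{z_{t+1}-z_t}\le\diam$. The point $y_t$ lies in
$\cX$ at the start and after each reset, so the steps leading to the next reset
have total length more than $\diam$. By \eqref{eq:path} there are at most
$P/\diam$ resets, and hence $\sum_t\norm{z_{t+1}-z_t}\le2P$.

\paragraph{Regret.}
Let $\tilde q_t=\tilde g_t\cdot(y_t-x^\star)$. We have
$\tilde g_t\cdot n_t\ge0$ by construction, and $n_t\cdot(z_t-x^\star)\ge0$
because $z_t$ is the projection of $y_t$. Therefore
$q_t\le\tilde q_t\le2\diam\le1/\alpha$. The function $q-\frac\alpha2q^2$ is
increasing for $q\le1/\alpha$, so it suffices to bound the sum with
$\tilde q_t$ in place of $q_t$. A reset does not increase the $A_t$-distance to
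$x^\star$, and thus
\[
\norm{y_{t+1}-x^\star}_{A_t}^2\le\norm{y_t-x^\star}_{A_{t-1}}^2
+\tilde q_t^2-\tfrac2\alpha\tilde q_t+\tfrac1{\alpha^2}\,\tilde g_t\tr A_t^{-1}\tilde g_t~.
\]
Multiply by $\alpha/2$ and sum over $t$. Using
$\tilde g_t\tr A_t^{-1}\tilde g_t\le\norm{A_t^{-1}\tilde g_t}$ and
\eqref{eq:path}, we obtain
$\sum_t(\tilde q_t-\frac\alpha2\tilde q_t^2)\le\frac12\alpha\epsilon\diam^2+\frac12P$.
\qed

\end{document}
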